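# Faster Randomized Algorithms for Minimum Cost Subpartitions in Integer-Weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G=(V,E)$ be an edge-weighted graph with $n$ vertices and $m$ edges, and let $d(X)$ be the weight of the edges leaving $X\subseteq V$. In the minimum subpartition problem we choose $k$ disjoint nonempty subsets $X_i$ of a given set $S$, each with $d(X_i)\le b$, so that $\sum_i d(X_i)$ is least. Nagamochi and Kamidoi solved it for all $k$ in $O(mn+n^2\log n)$ time. For polynomially bounded integer weights, we give a Monte Carlo algorithm that finds the optimal values for all $k$ in $\tilde O(m+\min\{W,n^\alpha\})$ time. Here $W$ is at most twice the total edge weight, and $\alpha>1$ is any exponent achievable for $(\min,+)$-convolution; some $\alpha<2$ is known. The bound is near-linear for unweighted graphs, and a converse reduction shows that the exponent $\alpha$ cannot be lowered without a faster convolution algorithm. In the same setting, a single $k$ takes $\tilde O(m+n\sqrt D)$ time, where $D$ is at most the maximum weighted degree. As an application, we obtain an $\tilde O(m)$ time Monte Carlo 2-approximation algorithm for the minimum $k$-way cut problem with arbitrary nonnegative weights.

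## 1. Introduction

Let $G=(V,E)$ be a simple undirected graph with $n\ge2$ vertices, $m$ edges and nonnegative edge weights $w(e)$. We assume $m\ge n-1$, adding edges of weight zero if necessary. For $X\subseteq V$, let $d(X)$ be the total weight of the edges with exactly one end in $X$, and write $d(v)=d(\{v\})$. A *$(k,b)$-subpartition* of $S\subseteq V$ is a family of $k$ disjoint nonempty sets $X\subseteq S$, each with $d(X)\le b$.

**Minimum Subpartition Problem**

*Input:* A graph $G$ as above, a nonempty set $S\subseteq V$, an integer $k\in[1,|S|]$ and a bound $b\in[0,+\infty]$.

*Feasible solution:* A $(k,b)$-subpartition $\{X_1,\dots,X_k\}$ of $S$.

*Goal:* Minimize $d(X_1)+\dots+d(X_k)$.

We denote the optimal value by $opt(S,k)$, which is $+\infty$ if there is no feasible solution.

Nagamochi and Kamidoi [10] solve the problem for all $k$ in two stages. They find the extreme vertex sets of $G$ in $O(mn+n^2\log n)$ time, and then run an $O(|S|^2)$ time dynamic program over these sets. For polynomially bounded integer weights, Cen, Li and Panigrahi [7] reduced the first stage to $\tilde O(m)$ randomized time, where $\tilde O$ hides polylogarithmic factors. The resulting bound $\tilde O(m+n^2)$ is still quadratic on sparse graphs, even unweighted ones.

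To state our results, put
$$W=\sum_{v\in S}\min\{b,d(v)\},\qquad D=\max_{v\in S}\min\{b,d(v)\}.$$
The *$(\min,+)$-convolution* of sequences $f$ and $f'$ is $(f\oplus f')(k)=\min_{i+j=k}\{f(i)+f'(j)\}$. Call a constant $\alpha\in(1,2]$ *admissible* if the convolution of two sequences of length $N$, with integer entries bounded by any fixed polynomial in $N$, can be computed in $\tilde O(N^\alpha)$ time by a Monte Carlo algorithm. Alman and Vassilevska Williams [2] recently proved that some $\alpha<2$ is admissible. All Monte Carlo algorithms in this paper are correct with high probability.

**[Theorem 1]** Let the edge weights be integers bounded by $n^{O(1)}$, and let $\alpha$ be admissible. Given $G$, $S$ and $b$, a Monte Carlo algorithm computes $opt(S,k)$ for all $k\in[1,|S|]$ in
$$\tilde O(m+\min\{W,\ n^\alpha\})$$
time. In particular, the time is $\tilde O(m)$ for unweighted graphs. Afterwards, a minimum $(k,b)$-subpartition can be listed for any feasible $k$ in $\tilde O(|S|)$ time. ◇

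Solutions are listed on request because writing out all of them can take $\Omega(|S|^2)$ time.

**[Theorem 2]** Let the edge weights be integers bounded by $n^{O(1)}$. Given $G$, $S$, $b$ and one value of $k$, a Monte Carlo algorithm finds a minimum $(k,b)$-subpartition of $S$, or reports that none exists, in $\tilde O(m+|S|\sqrt D)$ time. ◇

**[Theorem 3]** Let $\alpha\in(1,2]$. Suppose that a Monte Carlo algorithm computes all values $opt(S,k)$ in $\tilde O(n^\alpha)$ time for outerplanar graphs with polynomially bounded integer weights and $b=+\infty$. Then $\alpha$ is admissible. ◇

Thus, for polynomially bounded integer weights, all optimal values can be found in $\tilde O(m+n^\alpha)$ time if and only if $\alpha$ is admissible.

The term $n^\alpha$ in Theorem 1 is obtained by adapting a known decomposition of dynamic programs on trees [3], [4], [9]. The same decomposition with monotone convolution [6], [8] would give $\tilde O(m+n\sqrt W)$, which is $\tilde O(n^{3/2})$ on sparse unweighted graphs. The new contributions are the bounds $W$ and $|S|\sqrt D$ and the converse in Theorem 3. For example, on bounded-degree graphs with weights at most $n$, the tools just mentioned give $\tilde O(n^\alpha)$, whereas Theorem 2 gives $\tilde O(n^{3/2})$.

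Both new bounds rest on a structural fact: $opt(S,\cdot)$ exceeds its lower convex hull by at most the local slope of the hull (Lemma 8). The algorithm of [10] is deterministic and accepts real weights, and we claim no improvement of its bound in that model.

## 2. Preliminaries

A *monotone forest* is a rooted forest $F$ with nonnegative integer node costs $c(x)$, in which no child is cheaper than its parent. A *subforest* is any subset of the nodes with the inherited ancestor relation; it is again monotone. Let $T_x$ be the subtree consisting of $x$ and its descendants. Let $\ell(F)$ be the number of leaves and $W(F)$ their total cost.

An *antichain* is a set of nodes none of which is an ancestor of another. For $0\le j\le\ell(F)$, let $f_F(j)$ be the least cost of an antichain of size $j$, and put $f_F(j)=+\infty$ for larger $j$. Deleting the most expensive node of an optimal antichain gives
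$$f_F(j)-f_F(j-1)\ge f_F(j)/j\qquad(1\le j\le\ell(F)).\tag{1}$$
In particular, $f_F(j)/j$ is nondecreasing. We write $z^+=\max\{z,0\}$.

**a) Extreme vertex sets**

Following Watanabe and Nakamura [13], call a nonempty set $X\subsetneq V$ *extreme* if every nonempty $Y\subsetneq X$ has $d(Y)>d(X)$. Any two extreme sets are disjoint or nested, so they are represented by a tree.

**[Lemma 4]** [7, Theorem 1.4 and proof of Lemma 3.14] For polynomially bounded integer weights, a Monte Carlo algorithm finds the tree of all extreme sets $X$, with the values $d(X)$, in $\tilde O(m)$ time. ◇

Let $F$ consist of the extreme sets $X\subseteq S$ with $d(X)\le b$, together with $V$ if $S=V$. Order these sets by inclusion and put $c(X)=d(X)$. This is a monotone forest. The first assertion below is Lemma 3 of [10].

**[Lemma 5]** We have $opt(S,k)=f_F(k)$ for all $k$. Moreover, $\ell(F)\le|S|$, $W(F)\le W$, and every node has cost at most $D$.

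**Proof.** An antichain of size $k$ is a $(k,b)$-subpartition. Conversely, let $Y\ne V$ be a member of a $(k,b)$-subpartition. A minimal nonempty $X\subseteq Y$ with $d(X)\le d(Y)$ is extreme, and can replace $Y$. Finally, each node $X$ satisfies $d(X)\le\min\{b,d(v)\}$ for all $v\in X$, and the leaves are disjoint sets. ◇

If a node has exactly one child, it can replace that child in any antichain. Deleting the child therefore preserves Lemma 5. From now on, every nonleaf of $F$ has at least two children, so $F$ has at most $2\ell(F)$ nodes. We also assume that $F$ is nonempty, since otherwise no $k$ is feasible.

**b) Structured convolution**

**[Lemma 6]** Let $f$ and $f'$ be integer sequences of length at most $N\le n^{O(1)}$, with entries of absolute value $n^{O(1)}$, and let $M\ge1$.

(i) [5, Theorem 3] If each sequence lies between $\psi$ and $\psi+M$ for some convex rational sequence $\psi$ of its own, then $f\oplus f'$ can be computed in $\tilde O(NM)$ time.

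(ii) [8], [6, Theorem 7] If each sequence is nondecreasing and increases by at most $M$ in total, then a Monte Carlo algorithm computes $f\oplus f'$ in $\tilde O(N\sqrt M)$ time. ◇

We repeat each randomized convolution $O(\log n)$ times and take the majority answer. With high probability all calls are then correct, including those on short sequences.

**c) Assembling a forest**

We build a subforest $H$ from two of its subforests $H_1,H_2$ by one of two rules.

(R1) $H$ is the disjoint union of $H_1$ and $H_2$, and no node of one is an ancestor of a node of the other. Then $f_H=f_{H_1}\oplus f_{H_2}$.

(R2) Every antichain of $H$ lies in $H_1$ or in $H_2$. Then $f_H=\min\{f_{H_1},f_{H_2}\}$.

The next lemma adapts the heavy path method of [3], [9] to antichains.

**[Lemma 7]** Let $F$ be a monotone forest with $O(n)$ nodes in which every nonleaf has at least two children. Then $F$ can be assembled from single nodes by (R1) and (R2) so that the subforests $H$ produced by the rules satisfy
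$$\sum_H\ell(H)=O(\ell(F)\log^2n),\qquad\sum_HW(H)=O(W(F)\log^2n).$$
The sequence of rules can be found in $\tilde O(\ell(F))$ time.

**Proof.** A forest with several trees is assembled from its trees by (R1), in a balanced binary order.

For a single tree, let $x_1,\dots,x_p$ be a path from the root to a leaf that always enters a child with the most leaves below it. For $i<p$, let $H_i$ be the nonempty forest of subtrees rooted at the other children of $x_i$, and assemble it recursively. Put $H_p=\{x_p\}$. For an interval $I\subseteq[1,p]$, define
$$P_I=\bigcup_{i\in I}H_i,\qquad Q_I=P_I\cup\{x_i\mid i\in I\}.$$
The whole tree is $Q_{[1,p]}$. For $i<p$, the forest $Q_{\{i\}}$ arises from $\{x_i\}$ and $H_i$ by (R2).

Split a longer interval $I$ into its first half $I'$ and second half $I''$. Both $P_I=P_{I'}\cup P_{I''}$ and $P_{I'}\cup Q_{I''}$ arise by (R1). An antichain containing some $x_i$ with $i\in I'$ avoids $Q_{I''}$. Hence $Q_I$ arises from $Q_{I'}$ and $P_{I'}\cup Q_{I''}$ by (R2).

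The leaves of every subforest produced by a rule are leaves of $F$. Each tree of $H_i$, $i<p$, has at most half the leaves of $T_{x_i}$. So a leaf of $F$ lies in $O(\log n)$ of the recursively treated trees, and for each of them it belongs to $O(\log n)$ produced subforests. This gives both sums and the time bound. ◇

Once the tables $f_H$ are stored, an antichain attaining $f_F(k)$ is found by tracing the rules backwards. At (R2) we enter one operand. At (R1) we scan for an optimal split and enter both disjoint operands. No subforest is visited twice, so this takes $\tilde O(\ell(F))$ time.

## 3. Algorithms

### 3.1 The convex hull

For a monotone forest $F$, let $\varphi_F$ be the largest convex function on $[0,\ell(F)]$ that is at most $f_F$ at the integers. Its *slopes* $\lambda_k=\varphi_F(k)-\varphi_F(k-1)$ are nonnegative and nondecreasing, and their sum is $f_F(\ell(F))\le W(F)$.

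By Lemma 7, $\varphi_F$ can be computed in $\tilde O(\ell(F))$ time without knowing $f_F$. Under (R1) we merge the two sorted lists of slopes, and under (R2) we take the lower hull of the two hulls. All hull vertices are integer points.

Given $\lambda\ge0$, the *gain* of an antichain $A$ is $g(A)=\lambda|A|-c(A)$. Let $\gamma(H)$ be the largest gain of an antichain of a subforest $H$, and define the *slack*
$$\sigma_H(j)=f_H(j)-\lambda j+\gamma(H)\ \ge0.$$
Under (R1) we have $\gamma(H)=\gamma(H_1)+\gamma(H_2)$, and under (R2) we have $\gamma(H)=\max\{\gamma(H_1),\gamma(H_2)\}$. Also,
$$\gamma(T_x)=\max\Big\{\lambda-c(x),\ \sum_{y\text{ child of }x}\gamma(T_y)\Big\}.\tag{2}$$
For $\lambda=\lambda_k$ we have $\gamma(F)=\lambda k-\varphi_F(k)$, and so $\sigma_F(k)=f_F(k)-\varphi_F(k)$.

The next lemma plays the role that rounding the fractional greedy solution plays for knapsack [4], [5].

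**[Lemma 8]** Let $F$ be a monotone forest, $1\le k\le\ell(F)$ and $\lambda=\lambda_k$.

(i) Given $\lambda$, we can find in linear time an antichain $A$ of maximum gain and a set $B\subseteq A$ with $|A-B|<k\le|A|$ and $g(B)\le\lambda$. If $|A-B|=k-1$, then $g(B)=0$.

(ii) $f_F(k)\le\varphi_F(k)+\lambda_k$.

(iii) $\lambda_k\le2\max_xc(x)$.

**Proof.** (i) Using (2), find antichains $A^-$ and $A^+$ of maximum gain that have the smallest and the largest size, respectively. These sizes are the ends of the hull edge of slope $\lambda$, so $|A^-|<k\le|A^+|$.

Let $R$ be the set of nodes of $A^-\cup A^+$ with no proper ancestor in $A^-\cup A^+$. The subtrees $T_x$, $x\in R$, are disjoint and cover $A^-\cup A^+$. Choosing either $A^-\cap T_x$ or $A^+\cap T_x$ for each $x\in R$ always gives an antichain. These two parts must have equal gain, since otherwise $A^-$ or $A^+$ could be improved. One of the parts is $\{x\}$, so their common gain is $\lambda-c(x)\le\lambda$.

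Starting from $A^-$, switch to the part of $A^+$ in one subtree at a time. Let $A$ be the first antichain of size at least $k$, and suppose that the last switch replaced $B'$ by $B$. Then $|A-B|+|B'|<k$ and $g(B)=g(B')\le\lambda$. If $|A-B|=k-1$, then $B'=\emptyset$ and $g(B)=0$.

(ii) Every node of $A$ has nonnegative gain, because $A$ has maximum gain. Deleting $|A|-k$ nodes of $B$ therefore leaves an antichain of size $k$ and gain at least $\gamma(F)-\lambda$. Its cost is at most $\varphi_F(k)+\lambda$.

(iii) We have $|B|>|B'|$, and one of these two sets is a singleton. Hence $|B|-|B'|\ge|B|/2$. The claim follows from $\lambda(|B|-|B'|)=c(B)-c(B')\le|B|\max_xc(x)$. ◇

### 3.2 All values of $k$

By Lemma 8, a table can be far from convex only where its hull is steep, and only few indices have a large slope. We therefore treat each scale of slopes separately.

**[Lemma 9]** If $H$ arises from $H_1$ and $H_2$ by (R1), then $f_H$ can be computed from $f_{H_1}$ and $f_{H_2}$ in $\tilde O(\ell(H)+W(H))$ time.

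**Proof.** Let $\lambda^t_1\le\lambda^t_2\le\cdots$ be the slopes of $\varphi_{H_t}$, $t=1,2$. Let $\Lambda$ run through $1,2,4,\dots$ up to the first value that is at least $W(H)$. Define
$$p_t=|\{j\mid\lambda^t_j\le2\Lambda\}|,\qquad q_t=|\{j\mid\lambda^t_j\le\Lambda/4\}|,$$
except that $q_t=0$ when $\Lambda=1$. Put $I_t=[(q_t-1)^+,p_t]$. Lemma 8(ii) gives $\varphi_{H_t}\le f_{H_t}\le\varphi_{H_t}+2\Lambda$ on $I_t$. We convolve the restrictions of $f_{H_1}$ and $f_{H_2}$ to $I_1$ and $I_2$ by Lemma 6(i), and return the pointwise minimum over all $\Lambda$.

No returned value is below $f_H$, and the value at $0$ is correct. Let $k\ge1$, let $\lambda$ be the $k$th slope of $\varphi_H$, and take the least $\Lambda\ge\lambda$ in our list. Let $k=i_1+i_2$ be an optimal split. By Lemma 8(ii),
$$\sigma_{H_1}(i_1)+\sigma_{H_2}(i_2)=\sigma_H(k)\le\lambda.$$
Since $\gamma(H_t)=\sum_j(\lambda-\lambda^t_j)^+$ and $\varphi_{H_t}\le f_{H_t}$, it follows that
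$$\sum_{j\le i_t}(\lambda^t_j-\lambda)^++\sum_{j>i_t}(\lambda-\lambda^t_j)^+=\varphi_{H_t}(i_t)-\lambda i_t+\gamma(H_t)\le\lambda.$$
The first sum shows that $\lambda^t_j\le2\lambda$ for all $j\le i_t$, so $i_t\le p_t$. If $\Lambda\ge2$, then $\lambda>\Lambda/2$, and each $j$ with $i_t<j\le q_t$ contributes more than $\lambda/2$ to the second sum. Hence $i_t\ge q_t-1$. Thus $i_t\in I_t$ for both $t$, and $f_H(k)$ is found.

The scale $\Lambda=1$ takes $\tilde O(\ell(H))$ time. For $\Lambda\ge2$,
$$\Lambda|I_t|\le2\Lambda+4\sum_{j:\ \Lambda/4<\lambda^t_j\le2\Lambda}\lambda^t_j.$$
Each slope occurs here for at most three values of $\Lambda$, and all slopes together sum to at most $W(H)$. So these scales take $\tilde O(W(H))$ time in total. ◇

**Algorithm ALLSIZES**$(G,S,b)$

1. Construct $F$ by Lemma 4, and its sequence of rules by Lemma 7.
2. Evaluate the rules in order. For (R2), take a pointwise minimum. For (R1), use Lemma 9 if $W\le n^\alpha$, and general convolution otherwise.
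3. Return $f_F$, and keep all tables for tracing solutions.

The output is correct by Lemma 5. If $W\le n^\alpha$, Step 2 takes $\tilde O(n+W)$ time by Lemmas 7 and 9.

Otherwise, consider a convolution of length $N=O(n)$. If $N\le n^{\alpha-1}$, we evaluate it directly in $O(N^2)$ time. If $N>n^{\alpha-1}$, its entries are polynomially bounded in $N$, and we use the $\tilde O(N^\alpha)$ time algorithm. Either way it takes $\tilde O(Nn^{\alpha-1})$ time, so Step 2 takes $\tilde O(n^\alpha)$ time by Lemma 7. Theorem 1 follows.

### 3.3 A single value of $k$

Let $\ell=\ell(F)$, and assume $k\le\ell$, since otherwise there is no solution. Compute $\varphi_F$ and fix $\lambda=\lambda_k$ throughout this subsection. Put $L=1+\lambda$. Lemma 8 gives $\sigma_F(k)\le\lambda$ and $L\le1+2D$. It suffices to find an optimal antichain in $\tilde O(\ell\sqrt L)$ time.

Delete all nodes $x$ with $\gamma(T_x)>2\lambda$. The deleted set is closed under taking ancestors, so what remains consists of full subtrees $T_1,\dots,T_q$ with $\gamma(T_i)\le2\lambda$.

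If an antichain contains a deleted node $x$, replacing $x$ by a best antichain of $T_x$ raises its gain by more than $\lambda$. Hence all antichains of gain at least $\gamma(F)-\lambda$ survive. These include the antichains of maximum gain and the optimal antichains of size $k$. In particular, $\gamma(F)=\sum_i\gamma(T_i)$.

We first compute tables for the trees $T_i$, and then combine them. For a subforest $H$ of some $T_i$, call an index $j$ *useful* if $\sigma_H(j)\le2\lambda$.

**[Lemma 10]** The useful indices of such a subforest $H$ form an interval starting at $0$. They satisfy
$$|f_H(j)-\lambda j|\le2\lambda,\qquad f_H(j)-f_H(j-1)\ge\lambda-2\lambda/j\quad(j\ge1).\tag{3}$$
The values of all $f_{T_i}$ at their useful indices can be computed in $\tilde O(\ell\sqrt L)$ time.

**Proof.** An index $j$ is useful exactly when $f_H(j)-\lambda j\le2\lambda-\gamma(H)$. The right side is nonnegative, and $(f_H(j)-\lambda j)/j$ is nondecreasing by (1). This proves the first assertion. The bounds (3) follow from $f_H(j)-\lambda j\ge-\gamma(H)\ge-2\lambda$ and (1).

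Assemble each $T_i$ by Lemma 7, storing only useful entries. Under (R1), the slack of an entry is the sum of the nonnegative slacks in an optimal split. Under (R2), it is at least the slack in the operand that attains the minimum. So every useful entry is obtained exactly from useful entries. At other indices we obtain upper bounds on $f_H$, which fail the test for usefulness and are discarded.

To carry out (R1), handle index $0$ directly and divide the positive indices of each operand into ranges $[\Delta,2\Delta)$, where $\Delta$ is a power of two. Consider a range $[\Delta,2\Delta)$ of one operand and a range $[\Delta',2\Delta')$ of the other, with $\Delta\le\Delta'$. Cut the second range into blocks of length $\Delta$, and put $s=\lceil\lambda-2\lambda/\Delta\rceil$.

Subtract $sj$ from the entry at index $j$ in both operands. By (3) and integrality, the result is nondecreasing on the first range and on each block, and it increases there by at most $4\lambda+2\lambda$. By Lemma 6(ii), this pair of ranges takes $(\Delta'/\Delta)\,\tilde O(\Delta\sqrt L)$ time. There are $O(\log^2n)$ pairs, so the rule takes $\tilde O(\ell(H)\sqrt L)$ time. Lemma 7 completes the proof. ◇

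Write $f_i=f_{T_i}$, and let $[0,r_i]$ be its interval of useful indices. A *vector* on $\Gamma\subseteq\{1,\dots,q\}$ is a choice of integers $x_i\in[0,r_i]$ for $i\in\Gamma$. Its *total* is $\sum x_i$ and its *cost* is $\sum f_i(x_i)$.

A vector on $\{1,\dots,q\}$ is *optimal* if it has total $k$ and the least possible cost. This cost equals $f_F(k)$, because the slacks of an optimal antichain in the trees $T_i$ sum to $\sigma_F(k)\le\lambda$, so its sizes in these trees are useful.

To find an optimal vector we split the trees at random and keep only totals near their expectation, as in the knapsack algorithms of [5], [6]. Knapsack tables are monotone because the capacity constraint is an inequality, whereas our total must be exactly $k$. We will allow a small excess at each merge and remove it from one large entry of the vector. By (3), this loses nothing.

**[Lemma 11]** Given the tables of Lemma 10, a Monte Carlo algorithm finds an optimal vector in $\tilde O(\ell\sqrt L)$ time.

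**Proof.** *Choice of a scale.* Let $J$ be the least power of two such that some optimal vector has all entries below $2J$. Every optimal vector has an entry at least $J$. For $J>1$ this follows from minimality, and for $J=1$ from $k\ge1$. Among the optimal vectors with all entries below $2J$, fix one, $x^*$, that minimizes
$$\Phi(x)=\sum_i(x_i-J+1)^+.$$
Put $s=\lceil\lambda-4\lambda/J\rceil$ and $val(x)=\sum_i(f_i(x_i)-sx_i)$. Among vectors with the same total, minimizing $val$ is the same as minimizing cost. By (3) and integrality,
$$\text{lowering an entry }x_i\ge J/2\text{ by one does not increase }val(x).\tag{4}$$
Apply (4) $e=\lceil J/2\rceil$ times to an entry $x^*_i\ge J$. Together with (3), this gives
$$se\le f_i(x_i^*)-f_i(x_i^*-e)\le\lambda e+4\lambda.$$
Since also $s\ge\lambda-4\lambda/J$, we obtain
$$|s-\lambda|\le8\lambda/J.\tag{5}$$

The algorithm tries every power of two $J\le k$ that satisfies (5), and returns the cheapest vector of total $k$ that it finds. Below, only the statements about $x^*$ require the correct $J$.

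*Groups and windows.* Give each $i$ an independent random binary label of length $h=\Theta(\log n)$. With high probability the labels are distinct; otherwise we abandon the trial. A *group of depth $t$* is the set of indices whose labels have a given prefix of length $t$. The *window* of such a group $\Gamma$ consists of the integers $z\in[0,\sum_{i\in\Gamma}r_i]$ with
$$|z-k/2^t|\le C\big(\sqrt{Jk/2^t}+J\big)\log n,$$
where $C$ is a sufficiently large constant.

Let $x^*_\Gamma$ be the restriction of $x^*$ to $\Gamma$, and let $z^*_\Gamma$ be its total. For a fixed prefix, $z^*_\Gamma$ is a sum of independent variables in $[0,2J]$, with mean $k/2^t$ and variance at most $2Jk/2^t$. There are $n^{O(1)}$ prefixes. By Bernstein's inequality and a union bound, with high probability every $z^*_\Gamma$ lies in its window. We assume this from now on.

*Tables.* Put $\Delta=\lceil J/(4h)\rceil$ and $\delta=2(\Delta-1)$, so that $\Delta\le J$ and $h\delta\le J/2$. For each nonempty group $\Gamma$ of depth $t$, we compute two tables $u^0_\Gamma$ and $u^1_\Gamma$ on its window, with values in $\mathbb Z\cup\{+\infty\}$. They will have the following properties.

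(a) If $u^0_\Gamma(z)$ is finite, some vector $x$ on $\Gamma$ has total $z$, all entries below $J$, and $val(x)\le u^0_\Gamma(z)$.

(b) If $u^1_\Gamma(z)$ is finite, some vector $x$ on $\Gamma$ has total $z$, an entry at least $J-(h-t)\delta$, and $val(x)\le u^1_\Gamma(z)$.

(c) If all entries of $x^*_\Gamma$ are below $J$, then $u^0_\Gamma(z^*_\Gamma)\le val(x^*_\Gamma)$. Otherwise, $u^1_\Gamma(z^*_\Gamma)\le val(x^*_\Gamma)$.

After computing a table $u$, we reset to $+\infty$ every entry for which
$$u(z)+(s-\lambda)z+\sum_{i\in\Gamma}\gamma(T_i)\tag{6}$$
exceeds $\lambda$. If $u(z)$ is replaced by $val(x)$ for a vector $x$ of total $z$, expression (6) becomes $\sum_{i\in\Gamma}\sigma_{T_i}(x_i)$. This sum is always nonnegative, and it is at most $\lambda$ for $x^*_\Gamma$. So resetting preserves (c), and (6) lies in $[0,\lambda]$ at all remaining finite entries. By (5), the finite entries among any $\Delta$ consecutive indices of a table differ by at most $9\lambda$.

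At depth $h$ a nonempty group is a singleton $\{i\}$. For $z$ in its window, we store $f_i(z)-sz$ in $u^0_\Gamma$ if $z<J$, and in $u^1_\Gamma$ otherwise. All other entries are $+\infty$. A group with only one nonempty child copies those entries of the child that lie in its own window. Properties (a)–(c) hold in both cases.

*Merging.* Let $\Gamma$ have depth $t$ and two nonempty children $\Gamma'$ and $\Gamma''$. Cut each child's window into blocks of $\Delta$ consecutive indices, the last possibly shorter. Consider every table $u'$ of $\Gamma'$, every table $u''$ of $\Gamma''$, and every pair of blocks $I',I''$. Shorten each block on the right until it ends at a finite entry, and skip the pair if a block becomes empty. For $z\in I'+I''$, compute
$$p(z)=\min\{u'(i)+u''(j)\mid i\in I',\ j\in I'',\ i+j\ge z\},$$
and put $p(z)=+\infty$ beyond the right end of $I'+I''$.

The sequence $p$ is the convolution of the suffix minima of the two blocks. These suffix minima are finite and nondecreasing, and increase by at most $9\lambda$, so Lemma 6(ii) applies. Every pair in the minimum satisfies $0\le i+j-z\le\delta$.

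If $(u',u'')=(u^0_{\Gamma'},u^0_{\Gamma''})$, we offer $p(z)$ to $u^0_\Gamma(z)$, but only when $p(z)<p(z+1)$. For the other three pairs of tables, we offer every $p(z)$ to $u^1_\Gamma(z)$. Each entry in the window of $\Gamma$ takes its least offer, or $+\infty$ if there is none.

*Correctness.* If $p(z)<p(z+1)$, a minimizing pair has $i+j=z$. This proves (a).

For (b), join the two vectors supplied by a minimizing pair. The result has an entry at least $J-(h-t-1)\delta$. Lower that entry by $i+j-z\le\delta$. It stays at least $J-(h-t)\delta\ge J/2$, so $val$ does not increase, by (4).

For (c), choose the tables given by (c) for the two children, and the blocks containing $z^*_{\Gamma'}$ and $z^*_{\Gamma''}$. Then $p(z^*_\Gamma)\le val(x^*_\Gamma)$. This value is offered to the required table, unless all entries of $x^*_\Gamma$ are below $J$ and $p(z^*_\Gamma+1)=p(z^*_\Gamma)$.

In that exceptional case, (a) for the children gives a vector $y$ on $\Gamma$ with all entries below $J$, with $val(y)\le val(x^*_\Gamma)$, and with total $z^*_\Gamma+e$ for some $1\le e\le\delta\le J/2$. The vector $x^*$ has an entry at least $J$, necessarily outside $\Gamma$. Replace $x^*_\Gamma$ by $y$ and lower that entry by $e$. The total is again $k$, and by (4) the new vector is optimal. Its entries are below $2J$ and its value of $\Phi$ is smaller. This contradicts the choice of $x^*$, and proves (c).

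For the group $\Gamma$ of depth $0$, properties (b) and (c) now give $u^1_\Gamma(k)+sk=f_F(k)$. To recover a vector, store with each entry the tables and blocks that supplied its best offer. A scan of these blocks with suffix minima finds a minimizing pair. We recurse on the two children and lower one entry as in the proof of (b).

*Running time.* If the children's windows have sizes $a'$ and $a''$, the merge takes
$$\tilde O\big((a'+a''+a'a''/\Delta)\sqrt L\big)$$
time. At any one depth, the window sizes of the nonempty groups sum to at most $q+\sum_ir_i\le2\ell$.

It remains to sum $a'a''/\Delta$ over the groups of depth $t$. If $k/2^t\ge J$, then $a'a''=\tilde O(Jk/2^t)$. There are at most $2^t$ groups and $\Delta\ge J/(4h)$, so the sum is $\tilde O(k)$. If $k/2^t<J$, then $a''=\tilde O(J)$ and $a'a''/\Delta=\tilde O(a')$, so the sum is $\tilde O(\ell)$. There are $O(\log n)$ depths and $O(\log n)$ values of $J$, and the total time is $\tilde O(\ell\sqrt L)$. ◇

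Given an optimal vector $x$, we trace an antichain of size $x_i$ and cost $f_i(x_i)$ in each $T_i$. By Lemma 5, their union is a minimum $(k,b)$-subpartition. Together with Lemmas 4, 10 and 11, this proves Theorem 2.

## 4. A Converse Reduction

**[Lemma 12]** Let $N,M\ge1$ be integers, and let $a$ and $a'$ be nondecreasing integer sequences on $[0,N]$ with $a_0=a'_0=0$ and entries at most $M$. In $O(N)$ time we can construct an outerplanar graph with $2N+3$ vertices and integer weights at most $4M$, and a set $S$, such that for $b=+\infty$,
$$opt(S,k+2)=6M(k+1)-a_1-a'_1+2(a\oplus a')(k)\qquad(0\le k\le2N).$$

**Proof.** Put $\beta_i=a_i-a_{i-1}$ for $1\le i\le N$, and $\beta_{N+1}=0$. Take a path $v_0,v_1,\dots,v_{N+1}$ in which the edge $v_{i-1}v_i$ has weight $3M-\beta_i$. For $1\le i\le N$, add a chord $v_iv_{N+1}$ of weight $\beta_i+\beta_{i+1}$. The last chord is parallel to a path edge, and the two are merged in the final graph. Let $X_j=\{v_{j+1},\dots,v_{N+1}\}$. Summing weights gives
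$$d(v_i)=6M\quad(1\le i\le N),\qquad d(X_j)=3M-a_1+2a_j\le5M\quad(0\le j\le N).$$

Every nonempty $Y\subseteq X_0$ other than $X_0,\dots,X_N$ has $d(Y)\ge6M$. Indeed, if $v_{N+1}\notin Y$, take a maximal run $v_i,\dots,v_j$ in $Y$. Its two bounding path edges weigh $6M-\beta_i-\beta_{j+1}$, and its chords weigh at least $\beta_i+\beta_{j+1}$. If $v_{N+1}\in Y$, the path crosses the cut at least three times, and each path edge weighs at least $2M$.

Among $j+1$ disjoint nonempty subsets of $X_0$, at most one has the form $X_t$, and then $t\ge j$. Since $d(X_t)$ is nondecreasing in $t$, their total cost is at least $6Mj+d(X_j)$. The sets $\{v_1\},\dots,\{v_j\},X_j$ attain this bound.

Build the same graph for $a'$, identify the two copies of $v_0$, and let $S=V-\{v_0\}$. The result consists of two fans, each joined to $v_0$ by one edge, so it is outerplanar. A subset of $S$ that meets both fans can be replaced by its part in one fan without increasing $d$.

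In an optimal family of $k+2$ sets, each inside one fan, both fans are used. Otherwise some member has cost at least $6M$, and could be replaced by the cheaper set $X_0$ of the unused fan. So the fans contain $i+1$ and $j+1$ sets with $i+j=k$, and minimizing over $i$ and $j$ gives the formula. ◇

Now let $y$ and $y'$ be arbitrary integer sequences on $[0,N]$. After a shift, their entries lie in $[0,R]$ with $1\le R\le N^{O(1)}$. The sequences $a_i=y_i-y_0+Ri$ and $a'_i=y'_i-y'_0+Ri$ satisfy Lemma 12 with $M=(N+1)R$, and
$$(a\oplus a')(k)=(y\oplus y')(k)-y_0-y'_0+Rk.$$
Thus the optimal values of one instance with $O(N)$ vertices and polynomially bounded weights determine $y\oplus y'$. This proves Theorem 3.

## 5. Application to Minimum $k$-Way Cut

A *$k$-way cut* is a set of edges whose deletion leaves at least $k$ components. Let $\mu(G,k)$ be the least weight of a $k$-way cut.

Saran and Vazirani [12] obtained the approximation ratio $2(1-1/k)$ from $O(k)$ minimum cuts, or from a Gomory–Hu tree. For polynomially bounded weights, such a tree can now be built in $m^{1+o(1)}$ time [1]. Nagamochi and Kamidoi [10] obtained the same ratio from minimum subpartitions, using the inequality $opt(V,k)\le2\mu(G,k)$ for $b=+\infty$. This inequality holds because a minimum $k$-way cut yields a partition of $V$ into $k$ sets whose cost counts each cut edge at most twice.

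Quanrud [11] gave a deterministic $(2+\varepsilon)$-approximation algorithm with running time $O(m\log^3n/\varepsilon^2)$, and asked whether the ratio $2$ is possible in $\tilde O(m)$ randomized time. Lemma 8 gives a positive answer, using only the convex hull.

**[Theorem 13]** Given a graph with nonnegative real edge weights and an integer $k\in[2,n]$, a Monte Carlo algorithm finds a $k$-way cut of weight at most $2\mu(G,k)$ in $\tilde O(m)$ time, where arithmetic operations on weights take unit time.

**Proof.** First suppose that the weights are polynomially bounded integers. Construct $F$ for $S=V$ and $b=+\infty$, compute $\varphi_F$, and take $\lambda=\lambda_k$, $A$ and $B$ as in Lemma 8(i). Let $A'$ consist of $A-B$ and the $j=k-1-|A-B|$ nodes of $B$ with the largest gains.

If $j=0$, then $g(A')=g(A)$. Otherwise, $g(A)-g(A')\le(1-1/|B|)g(B)\le(1-1/n)\lambda$. Since $\varphi_F(k)\le k\lambda\le n\lambda$, in both cases
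$$c(A')=\lambda(k-1)-g(A')\le\varphi_F(k)-\lambda/n\le(1-n^{-2})\,\varphi_F(k)\le2(1-n^{-2})\,\mu(G,k).$$
The $k-1$ sets in $A'$ do not cover $V$, because $A'\subsetneq A$. Hence the edges leaving them form a $k$-way cut of weight at most $c(A')$.

Now let the weights be arbitrary, and write $\mu=\mu(G,k)$. If the edges of weight zero form a $k$-way cut, we are done. Otherwise, find by binary search the least edge weight $\tau>0$ such that the edges of weight at most $\tau$ form a $k$-way cut. Then $\tau\le\mu\le m\tau$. Put
$$\eta=\frac{\tau}{mn^2},\qquad w'(e)=\Big\lceil\frac{\min\{w(e),3m\tau\}}{\eta}\Big\rceil.$$
The new weights are integers at most $3m^2n^2$, each computable with $O(\log n)$ operations. Their minimum $k$-way cut value $\mu'$ satisfies $\eta\mu'\le\mu+m\eta\le(1+n^{-2})\mu$.

The first part gives a $k$-way cut $K$ with
$$\eta\,w'(K)\le2(1-n^{-2})(1+n^{-2})\mu\le2\mu<3m\tau.$$
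So $K$ contains no edge whose weight was truncated, and $w(K)\le\eta\,w'(K)\le2\mu$. ◇
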